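\documentclass[a4paper,12pt]{article}
\usepackage{times}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{examp}{Example}
\newenvironment{example}{\begin{examp}\rm}{\hfill$\Box$\end{examp}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{2mm}{2mm}\medskip}

\newcommand{\Var}{\textit{Var}}
\newcommand{\Forget}{{\sf Forget}}
\newcommand{\Path}{{\sf Path}}
\newcommand{\ren}{\textrm{ren}}
\newcommand{\cl}{\textrm{cl}}
\newcommand{\sH}{s_{\rm Horn}}
\newcommand{\sR}{s_{\rm ren}}
\newcommand{\sK}{s_{\rm Krom}}
\newcommand{\size}[1]{\|#1\|}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}

\title{On the Cost of Changing the Fragment\\ in Propositional Forgetting}
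\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A result of forgetting can be stored compactly as a theory together with the atoms to be forgotten. We ask what it costs to move such a representation from one tractable fragment to another, provided that the result is expressible in the second. If forgetting from a q-Horn theory with $N$ literal occurrences gives a Horn expressible result, then the same result arises by forgetting from a Horn theory with $O(N^3)$ literal occurrences. We prove that the exponent $3$ is optimal. We also determine the optimal exponent for every other pair among the Krom, Horn, renamable Horn and q-Horn fragments. As an application, unit refutation complete encodings of q-Horn theories have worst-case size $N^{2-o(1)}$, and propagation complete encodings may need size $N^{3-o(1)}$. All lower bounds are unconditional.
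\end{abstract}

\section{Introduction}

\emph{Forgetting} removes a set of atoms from a knowledge base and keeps its consequences on the other atoms \cite{LinReiter,LLM}. Wang \cite{Wang} studied it in the Krom, Horn, renamable Horn (ren-Horn for short) and q-Horn fragments of propositional logic. He showed that each of them is closed under forgetting. He also classified six reasoning problems about forgetting, and each problem has the same complexity for Horn, ren-Horn and q-Horn theories.

Writing out $\Forget(\Sigma,V)$ can take exponential space even for a Horn theory $\Sigma$ \cite[Example~3]{Wang}. It is therefore reasonable to keep the pair $(\Sigma,V)$ instead, as is done with existential closures in knowledge compilation \cite{Marquis,FM}. Now suppose that $\Sigma$ is q-Horn and that $\Forget(\Sigma,V)$ happens to be Horn expressible. Then the extra expressive power of q-Horn theories has left no trace in the result. Has it saved any space? More generally:

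\begin{quote}
Let $\Sigma$ be a theory of size $N$ in a fragment $\cal F$, and let $\Forget(\Sigma,V)$ be expressible in a fragment $\cal G$. How large must a theory $\Gamma$ in $\cal G$ be if $\Forget(\Gamma,W)\equiv\Forget(\Sigma,V)$ for some set $W$?
\end{quote}

Size is the number of literal occurrences, and $\Gamma$ may use any number of fresh atoms. We answer the question for all pairs of the four fragments. An entry $e$ in Table~\ref{tab:main} means that size $O(N^e)$ always suffices and that, for every $\eps>0$ and all large $N$, size $N^{e-\eps}$ is sometimes necessary.

\begin{table}[t]
\centering
\caption{The optimal exponent for passing from $\cal F$ (row) to $\cal G$ (column)}\label{tab:main}
\medskip
\begin{tabular}{l|c|c|c|c}
         & Krom & Horn & ren-Horn & q-Horn\\ \hline
Krom     & 1 & 1 & 1 & 1\\
Horn     & 2 & 1 & 1 & 1\\
ren-Horn & 2 & 2 & 1 & 1\\
q-Horn   & 2 & {\bf 3} & {\bf 2} & 1
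\end{tabular}
\end{table}

The main results are the lower bounds for the two bold entries.
\begin{itemize}
\item[(1)] Passing from q-Horn to Horn costs $O(nN^2)$ when $n\ge1$ atoms remain. This is optimal up to a factor $N^{\eps}$ throughout the range $N^\eps\le n\le N$. In particular, the worst case is cubic.
\item[(2)] Passing from q-Horn to ren-Horn is quadratic, even when at most $N^\eps$ atoms remain.
\end{itemize}
The step from ren-Horn to Horn is quadratic as well. So the two steps together have exponent $3$, strictly between the exponent $2$ of either step and the product $4$. The upper bounds use standard simulations, and the Krom column adapts known arguments from circuit complexity.

The results also apply to unit propagation. Ku\v{c}era and Savick\'y \cite{KS} gave unit refutation complete encodings of q-Horn theories whose size is cubic in the worst case. We reduce this to $O(N^2)$ and show that the exponent $2$ is optimal. For propagation complete encodings we obtain the lower bound $N^{3-\eps}$.

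Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:forget} presents the translations and the lower bounds. Section~\ref{sec:related} discusses related work and the application to unit propagation, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

An \emph{interpretation} is identified with the set of atoms that it makes true. A formula is \emph{negative} if every subset of a model is a model. Equivalently, it can be written as a conjunction of clauses without positive literals. We write $[d]$ for $\{1,\ldots,d\}$.

\subsection{Clauses and theories}

A \emph{theory} $\Sigma$ is a finite set of clauses. Its atoms form the set $\Var(\Sigma)$, and its \emph{size} $\size{\Sigma}$ is the number of its literal occurrences. Tautological clauses arising in a construction are dropped. For a set $B$ of atoms, $\neg B$ is the disjunction of their negations. The clause $\neg B\lor p$, also written $B\to p$, is \emph{definite}, with \emph{body} $B$ and \emph{head} $p$. For a set $U$ of literals, $\varphi\land U$ is the conjunction of $\varphi$ with all members of $U$. The \emph{renaming} $\ren(\varphi,R)$ exchanges $p$ and $\neg p$ for all $p\in R$.

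\subsection{Horn theories and their variants}

A theory is \emph{Horn} if each clause has at most one positive literal. It is \emph{ren-Horn} if some renaming of it is Horn, and \emph{Krom} if each clause has at most two literals. A \emph{QH-partition} of $\Sigma$ splits $\Var(\Sigma)$ into possibly empty sets $Q$ and $H$ such that every clause has one of two forms:
\begin{itemize}
\item a Horn clause over $H$, or
\item $\neg B\lor l\lor l'$, where $B\subseteq H$ and $l,l'$ are literals over $Q$, possibly equal.
\end{itemize}
A theory is \emph{q-Horn} if some renaming of it has a QH-partition \cite{BCH}. Horn theories are ren-Horn, and ren-Horn and Krom theories are q-Horn. A formula is \emph{expressible} in a fragment if it is equivalent to a theory of that fragment.

We use the following standard facts. The models of a Horn expressible formula are closed under intersection, and its prime implicates are Horn clauses. For a Horn theory $\Gamma$ and a set $Y$ of atoms, let $\cl_\Gamma(Y)$ be the least superset of $Y$ that satisfies the definite clauses of $\Gamma$. If $\Gamma\land Y$ is satisfiable, then $\cl_\Gamma(Y)$ is its least model.

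\begin{lemma}\label{lem:horn}
Let $\varphi$ be a Horn expressible formula over $X$, and let $T\subseteq X$. Then $T$ is a model of $\varphi$ iff $\varphi\land T$ is satisfiable and $\varphi\land T\land\neg z$ is satisfiable for every $z\in X\setminus T$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, choose a model of each of these formulas. The intersection of the chosen models is $T$.
\end{proof}

The \emph{implication graph} of a Krom theory without the empty clause has arcs from $\neg l$ to $l'$ and from $\neg l'$ to $l$ for every clause $l\lor l'$. A unit clause $l$ is read as $l\lor l$. We write $u\reach v$ if there is a path, possibly of length zero, from $u$ to $v$. Note that $u\reach v$ iff $\neg v\reach\neg u$.

\begin{lemma}\label{lem:krom}
Let $\Phi$ be a Krom theory without the empty clause.
\begin{enumerate}[(i)]
\item $\Phi$ is satisfiable iff no atom $q$ has both $q\reach\neg q$ and $\neg q\reach q$.
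\item If $\Phi$ is satisfiable and $U$ is a set of literals, then $\Phi\land U$ is satisfiable iff there are no $u,u'\in U$ with $u\reach\neg u'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is from \cite{APT}. Necessity in (ii) is clear. For sufficiency, the literals reachable from $U$ include no complementary pair, since $u\reach v$ and $u'\reach\neg v$ give $u\reach\neg u'$. Make them true. This satisfies every clause in which it falsifies a literal. Take the remaining values from a model of $\Phi$.
\end{proof}

\section{Forgetting across Fragments}\label{sec:forget}

\subsection{Basic properties}

Let $V$ be a set of atoms. $\Forget(\Sigma,V)$ is a formula over $\Var(\Sigma)\setminus V$ whose models are the restrictions of the models of $\Sigma$ to these atoms. It is unique up to equivalence.

\begin{definition}
Let $\varphi$ be a formula over $X$. A theory $\Gamma$ is an \emph{encoding} of $\varphi$ if $\Forget(\Gamma,\Var(\Gamma)\setminus X)\equiv\varphi$. The atoms of $X$ are \emph{visible}, and the other atoms of $\Gamma$ are \emph{hidden}. For a fragment $\cal G$ in which $\varphi$ is expressible, $s_{\cal G}(\varphi)$ is the least size of an encoding of $\varphi$ in $\cal G$.
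\end{definition}

We write $\sR$ for the ren-Horn fragment. As the four fragments are closed under forgetting \cite[Corollary~5]{Wang}, a formula has an encoding in one of them only if it is expressible there.

\begin{definition}
The \emph{cost} $c_{{\cal F},{\cal G}}(N)$ is the maximum of $s_{\cal G}(\Forget(\Sigma,V))$ over all $\Sigma$ in $\cal F$ with $\size\Sigma\le N$ and all $V$ such that $\Forget(\Sigma,V)$ is expressible in $\cal G$.
\end{definition}

\begin{example}\label{ex:bip}
For each edge $ab$ of a graph, take the clauses
\[\neg x_{ab}\lor y_a\lor y_b,\qquad \neg x_{ab}\lor\neg y_a\lor\neg y_b .\]
They have a QH-partition in which $Q$ consists of the atoms $y_a$. After these atoms are forgotten, the models are the edge sets of the bipartite subgraphs. The result is negative, and hence Horn expressible.
\end{example}

\begin{lemma}\label{lem:rename}
Let $\Sigma$ have a QH-partition $\{Q,H\}$, and let $\varphi=\Forget(\Sigma,V)$ be ren-Horn expressible. Then $\ren(\varphi,R)$ is Horn expressible for some $R\subseteq Q$.
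\end{lemma}
\begin{proof}
Choose $R_0$ such that $\ren(\varphi,R_0)$ is Horn expressible, and put $R=R_0\cap Q$. Let $c$ be a prime implicate of $\varphi$. It is a prime implicate of $\Sigma$, so it is derivable by resolution. Resolution preserves the two forms allowed by a QH-partition \cite[Proposition~1(ii)]{Wang}. If $c$ is a Horn clause over $H$, then $\ren(c,R)=c$. Otherwise $c=\neg B\lor l\lor l'$ with $B\subseteq H$, and every positive literal of $\ren(c,R)$ belongs to the Horn clause $\ren(c,R_0)$. In both cases $\ren(c,R)$ is Horn.
\end{proof}

\begin{lemma}\label{lem:negative}
If $\varphi$ is negative, then $\sH(\varphi)\le3\,\sR(\varphi)$.
\end{lemma}
\begin{proof}
Take a ren-Horn encoding. Replace each visible atom $x$ occurring in it by a fresh atom $x'$, and add $\neg x\lor x'$. A set $T$ of visible atoms extends to a model of the new theory iff $\varphi$ has a model containing $T$, that is, iff $T$ is a model of $\varphi$. The old clauses now have hidden atoms only. Rename these atoms so that the old clauses become Horn. The added clauses remain Horn.
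\end{proof}

\subsection{Translations}

Let $\Sigma$ have a QH-partition $\{Q,H\}$, and let $\Sigma_H$ consist of its clauses over $H$. Write every other clause as $c=\neg B_c\lor l_c\lor l'_c$. For an interpretation $M$, define the Krom theory
\[\Phi_M=\{l_c\lor l'_c\mid B_c\subseteq M\}.\]
The Horn theory $\Path(\Sigma)$ has fresh atoms $a_c$ and $t_{u,v}$, where $u,v$ are literals over $Q$. Its clauses, for all $c$, all $u$ and all $q\in Q$, are
\begin{gather*}
B_c\to a_c,\qquad t_{u,u},\qquad \neg t_{q,\neg q}\lor\neg t_{\neg q,q},\\
t_{u,\neg l_c}\land a_c\to t_{u,l'_c},\qquad t_{u,\neg l'_c}\land a_c\to t_{u,l_c}.
\end{gather*}
Its size is $O((1+|Q|)\size\Sigma)$. Induction on paths and Lemma~\ref{lem:krom}(i) give two properties.
\begin{itemize}
\item[(P1)] If $M$ is a model of $\Path(\Sigma)$, then $t_{u,v}\in M$ whenever $u\reach v$ in $\Phi_M$. Hence $\Phi_M$ is satisfiable.
\item[(P2)] Every model $M$ of $\Sigma$ extends to a model of $\Path(\Sigma)$: make $a_c$ true iff $B_c\subseteq M$, and $t_{u,v}$ true iff $u\reach v$ in $\Phi_M$.
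\end{itemize}

\begin{proposition}\label{prop:path}
If $\Sigma$ has a QH-partition $\{Q,H\}$ and $\varphi=\Forget(\Sigma,V)$ is Horn expressible, then $\sH(\varphi)=O((1+|Q|)\size\Sigma)$.
\end{proposition}
\begin{proof}
Let $X=\Var(\Sigma)\setminus V$. Let $\Gamma$ consist of $\Sigma_H$, $\Path(\Sigma)$ and, for all $q,q'\in Q\cap X$, the clauses
\begin{equation}\label{eq:link}
t_{\neg q,q}\to q,\qquad q\land t_{q,q'}\to q',\qquad \neg q\lor\neg q'\lor\neg t_{q,\neg q'}.
\end{equation}
It is Horn and has the stated size. A model $M$ of $\Sigma$ satisfies $\Phi_M$, so its extension in (P2) satisfies $\Gamma$.

Conversely, let $M$ be a model of $\Gamma$, and put $T=M\cap Q\cap X$. By (P1), (\ref{eq:link}) and Lemma~\ref{lem:krom}(ii), $\Phi_M\land T$ is satisfiable, and so is $\Phi_M\land T\land\neg q$ for every $q\in(Q\cap X)\setminus M$. Any model of $\Phi_M$ over $Q$, combined with $M\cap H$, is a model of $\Sigma$. By Lemma~\ref{lem:horn}, $M\cap X$ is a model of $\varphi$.
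\end{proof}

The next construction uses one copy of the encoding for each visible atom, like the simulation of failed literal tests in \cite{BKNW}.

\begin{proposition}\label{prop:copy}
If $\varphi$ is a Horn expressible formula over $n\ge1$ atoms, then $\sH(\varphi)=O(n(\sR(\varphi)+n))$.
\end{proposition}
\begin{proof}
Let $X$ be the set of visible atoms, and let $\Gamma$ be a smallest ren-Horn encoding. For each $z\in X\cup\{*\}$, take a copy of $\Gamma$ in which every atom $p$ is replaced by a fresh atom $p^z$. Add $\neg x\lor x^z$ for all $x\in X$, and add $\neg z^z$ if $z\in X$. Rename the fresh atoms to obtain a Horn theory $\Gamma^z$. A set $T\subseteq X$ extends to a model of $\Gamma^*$ iff $\varphi\land T$ is satisfiable. For $z\in X$, it extends to a model of $\Gamma^z$ iff $\varphi\land T\land\neg z$ is satisfiable.

For $z\in X$, now add the literal $z$ to every clause of $\Gamma^z$ that has no positive literal. This has no effect when $z\notin T$. When $z\in T$, the modified theory is satisfied by making all its fresh atoms true. By Lemma~\ref{lem:horn}, the union of $\Gamma^*$ and the modified theories is a Horn encoding of $\varphi$.
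\end{proof}

\begin{theorem}\label{thm:upper}
Let $\size\Sigma=N$, $\varphi=\Forget(\Sigma,V)$ and $n=|\Var(\Sigma)\setminus V|\ge1$.
\begin{enumerate}[(i)]
\item If $\Sigma$ is q-Horn and $\varphi$ is ren-Horn expressible, then $\sR(\varphi)=O(N^2)$.
\item If $\Sigma$ is ren-Horn and $\varphi$ is Horn expressible, then $\sH(\varphi)=O(nN)$.
\item If $\Sigma$ is q-Horn and $\varphi$ is Horn expressible, then $\sH(\varphi)=O(nN^2)$.
\item If $\Sigma$ is Krom, then $\sR(\varphi)\le N$. If moreover $\varphi$ is Horn expressible, then $\sH(\varphi)=O(N)$.
\item If $\varphi$ is Krom expressible, then $\sK(\varphi)=O(n^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\Sigma$ is satisfiable, as otherwise the empty clause encodes $\varphi$. Note that $n\le N$.

(i) Rename so that $\Sigma$ has a QH-partition. By Lemma~\ref{lem:rename}, a further renaming inside $Q$ makes $\varphi$ Horn expressible, and it preserves the partition. Apply Proposition~\ref{prop:path} and undo the renamings.

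(ii) This is Proposition~\ref{prop:copy}.

(iii) Combine (i) with Proposition~\ref{prop:copy}.

(iv) Renaming the atoms of a model makes $\Sigma$ Horn, which proves the first claim. For the second, take a fresh atom $h_u$ for each literal $u$, and the clause $h_u\to h_v$ for each arc from $u$ to $v$ in the implication graph. For each visible $x$, add $x\to h_x$, $h_x\to x$ and $\neg x\lor\neg h_{\neg x}$. Add the unit clause $x$ as well if $\Sigma\models x$. A model of $\Sigma$ gives a model of this theory by assigning to $h_u$ the value of $u$. Conversely, let $T$ be the visible part of a model of this theory. For $x,x'\in T$ and visible $z\notin T$, the clauses exclude $x\reach\neg x'$, $x\reach z$ and $\neg z\reach z$. By Lemmas~\ref{lem:krom}(ii) and~\ref{lem:horn}, $T$ is a model of $\varphi$.

(v) There are $O(n^2)$ clauses with at most two visible literals.
\end{proof}

\subsection{Lower bounds}

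\subsubsection{From q-Horn to ren-Horn theories}\label{sec:torus}

We construct a negative formula with very few atoms that has a small q-Horn encoding but no small Horn encoding. It is based on contradictory parity constraints on a long torus. A chain of binary clauses can detect the contradiction by carrying one cross-section around the torus. A Horn derivation must at some point handle a set of edges as large as two cross-sections.

Fix an integer $w\ge3$. All implicit constants in this part depend only on $w$. Consider the torus grid with $w$ rows, each a cycle of length $3w$, and $3w$ columns, each a cycle of length $w$. Number its $\ell=3w^2$ vertices column by column, following the cyclic order in each column. Let $P$ be its set of edges, and let $E_i$ be the set of the four edges at vertex $i$. For $I\subseteq[\ell]$, let $\partial I$ be the set of edges with exactly one end in $I$. This is the symmetric difference of the sets $E_i$ with $i\in I$. Put $b_1=1$ and $b_i=0$ for $i>1$, and let $b(I)=\sum_{i\in I}b_i$. Sums of truth values are taken modulo $2$.

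\begin{lemma}\label{lem:torus}
\begin{enumerate}[(i)]
\item If $\ell/3\le|I|\le2\ell/3$, then $|\partial I|\ge2w$.
\item There are sets $D_0,\ldots,D_\ell\subseteq P$, each with at most $w+2$ edges, such that $D_\ell=D_0$ and $D_i=D_{i-1}\triangle E_i$ for all $i\in[\ell]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A row or column that meets both $I$ and its complement contains two edges of $\partial I$. We are done if every row does so. Otherwise, after complementing $I$ if necessary, some row avoids $I$. Then every column meets the complement of $I$, and at least $|I|/w\ge w$ columns meet $I$.

(ii) Let $D_0$ consist of the $w$ edges between the last column and the first, and put $D_i=D_0\triangle\partial[i]$. Then $D_i$ has exactly one edge in each row. At most one column is split by $[i]$, and it contributes two edges.
\end{proof}

Let $d$ be a large integer. A \emph{labelling} of $S\subseteq P$ is a map $\alpha:S\to[d]$, regarded as a set of pairs. The theory $\Sigma_{w,d}$ has the following atoms:
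\begin{itemize}
\item a visible atom $x_{i,\alpha}$ for each $i\in[\ell]$ and each labelling $\alpha$ of $E_i$;
\item a hidden atom $y_{i,\beta}$ for each $0\le i<\ell$ and each labelling $\beta$ of $D_i$.
\end{itemize}
We put $y_{\ell,\beta}=y_{0,\beta}$. For each $i\in[\ell]$ and each labelling $\gamma$ of $D_{i-1}\cup E_i$, the theory contains the two ternary clauses that express
\begin{equation}\label{eq:torus}
x_{i,\gamma|E_i}\ \to\ \bigl(y_{i-1,\gamma|D_{i-1}}+y_{i,\gamma|D_i}=b_i\bigr).
\end{equation}
Let $X$ and $Q$ be the sets of visible and hidden atoms. They form a QH-partition with $H=X$, and
\begin{equation}\label{eq:sizes}
|X|=\ell d^4,\qquad |Q|\le\ell d^{w+2},\qquad \size{\Sigma_{w,d}}\le6\ell d^{w+6}.
\end{equation}
Put $\theta_{w,d}=\Forget(\Sigma_{w,d},Q)$. It is negative, because the visible atoms occur only negatively.

We use two families of interpretations. For a labelling $\lambda$ of all of $P$, the set
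\[X_\lambda=\{x_{i,\lambda|E_i}\mid i\in[\ell]\}\]
is not a model of $\theta_{w,d}$. Indeed, the $\ell$ equations in (\ref{eq:torus}) obtained by restricting $\lambda$ add up to $0=1$. For a \emph{colouring} $\chi:P\times[d]\to\{0,1\}$, let $\chi(\alpha)$ be the sum of $\chi$ over the pairs in $\alpha$. The set
\[X^\chi=\{x_{i,\alpha}\mid\chi(\alpha)=b_i\}\]
is a model of $\theta_{w,d}$, as one sees by giving $y_{i,\beta}$ the value $\chi(\beta)$.

Put $K=2w-1$. For $T\subseteq P$ with $|T|\le K$, let
\[\II_T=\{I\subseteq[\ell]\mid |I|\le\ell/3\text{ and }\partial I\subseteq T\}.\]
A map $\sigma:T\to\{0,1\}$ is \emph{consistent} if $\sum_{p\in\partial I}\sigma(p)=b(I)$ for all $I\in\II_T$. Restrictions of consistent maps are consistent.

\begin{lemma}\label{lem:extend}
If $S\subseteq T\subseteq P$ and $|T|\le K$, then every consistent map on $S$ extends to a consistent map on $T$.
\end{lemma}
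\begin{proof}
Regard sets as vectors over $\mathbb F_2$. For $I,J\in\II_T$ we have $|I\triangle J|\le2\ell/3$ and $\partial(I\triangle J)\subseteq T$. Lemma~\ref{lem:torus}(i) then forces $|I\triangle J|<\ell/3$. Hence $\II_T$ is a vector space. The linear map $\partial$ is injective on it, because the torus is connected. Thus $\partial I\mapsto b(I)$ is a linear functional on the subspace $W=\{\partial I\mid I\in\II_T\}$ of $\mathbb F_2^T$.

A consistent map on $S$ defines a linear functional on $\mathbb F_2^S$. The two functionals agree on $W\cap\mathbb F_2^S=\{\partial I\mid I\in\II_S\}$. So they have a common linear extension to $\mathbb F_2^T$, whose values on singletons give the required map.
\end{proof}

A labelling is \emph{short} if it has at most $K$ pairs. A colouring $\chi$ \emph{accepts} a short labelling $\alpha$ if the map $p\mapsto\chi(p,\alpha(p))$ is consistent. A \emph{sunflower} is a family of at least two distinct sets any two of which have the same intersection, called the \emph{core}.

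\begin{lemma}\label{lem:accept}
\begin{enumerate}[(i)]
\item Every colouring accepts the empty labelling, and accepts all restrictions of any labelling that it accepts.
\item If $\chi$ accepts a labelling $\alpha$ of $E_i$, then $x_{i,\alpha}\in X^\chi$.
\item Let $\alpha_1,\ldots,\alpha_r$ be short labellings with a common domain that form a sunflower with core $\alpha$. The probability that a uniformly random $\chi$ accepts $\alpha$ but no $\alpha_j$ is at most $(1-2^{-K})^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), note that $\II_\emptyset=\{\emptyset\}$. For (ii), note that $\{i\}\in\II_{E_i}$. For (iii), fix the values of $\chi$ on $\alpha$ so that $\alpha$ is accepted. By Lemma~\ref{lem:extend}, each $\alpha_j$ is then accepted with probability at least $2^{-K}$. These events are independent, since the sets $\alpha_j\setminus\alpha$ are disjoint.
\end{proof}

We now apply the approximation method of Razborov \cite{Razborov} and Alon and Boppana \cite{AB} directly to Horn theories. We need the sunflower lemma \cite{ER}: a family of more than $k!(r-1)^k$ sets of size $k$ contains a sunflower with $r$ members.

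\begin{theorem}\label{thm:torus}
For fixed $w\ge3$, $\ \sH(\theta_{w,d})=\Omega\bigl(d^{2w}/(\log d)^{4w-2}\bigr)$.
\end{theorem}
\begin{proof}
Take a Horn encoding of size $s$. We may assume that $s\le d^{2w}$. Add a fresh atom $f$ as the head of every clause without a positive literal, and split long bodies with fresh atoms. This gives a theory $\Gamma$ with at most $s$ clauses, all definite and with at most two body atoms. Since $\theta_{w,d}$ is negative, for all $Y\subseteq X$,
\begin{equation}\label{eq:f}
f\notin\cl_\Gamma(Y)\quad\text{iff}\quad Y\text{ is a model of }\theta_{w,d}.
\end{equation}

Let $r=\lceil C\log d\rceil$, where the constant $C$ is chosen below. For each atom $v$ in $\Var(\Gamma)\cup X\cup\{f\}$ we build a family $\LL_v$ of short labellings. Initially $\LL_v=\{\alpha\}$ if $v=x_{i,\alpha}$, and $\LL_v=\emptyset$ otherwise. Apply the following steps, in a fixed order, for as long as one of them adds a new member.
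\begin{itemize}
\item[(S1)] If $B\to v$ is in $\Gamma$ and a short labelling $\alpha$ includes a member of $\LL_u$ for every $u\in B$, add $\alpha$ to $\LL_v$.
\item[(S2)] If $r$ members of $\LL_v$ have a common domain and form a sunflower, add its core to $\LL_v$.
\end{itemize}

\emph{The empty labelling is not in $\LL_f$.} There are $O(d^{2w})$ atoms and $(d+1)^{|P|}$ labellings, so the number of steps is bounded by a fixed polynomial in $d$. Choose $C$ so that this bound times $(1-2^{-K})^r$ is less than $1$. By Lemma~\ref{lem:accept}(iii) and the union bound, there is a colouring $\chi$ with the following property: in every step (S2) that was performed, if $\chi$ accepts the core, then it accepts a member of the sunflower.

We claim that $v\in\cl_\Gamma(X^\chi)$ whenever $\chi$ accepts a member of $\LL_v$. This holds initially by Lemma~\ref{lem:accept}(ii). It is preserved by (S1) because of Lemma~\ref{lem:accept}(i), and by (S2) because of the choice of $\chi$. Now $f\notin\cl_\Gamma(X^\chi)$ by (\ref{eq:f}), while $\chi$ accepts $\emptyset$. Hence $\emptyset\notin\LL_f$.

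\emph{There are few minimal members.} Consider the inclusion-minimal members of a final family $\LL_v$. No $r$ of them with a common domain form a sunflower, since (S2) would have added the strictly smaller core. By the sunflower lemma, their number is at most
\[\mu=2^{|P|}K!\,r^K=O((\log d)^K).\]

\emph{Counting labellings of $P$.} Call a labelling $\lambda$ of $P$ \emph{bad} if it includes
\begin{itemize}
\item a minimal member of $\LL_f$, or
\item a union $\alpha\cup\alpha'$ with more than $K$ pairs, where $\alpha$ and $\alpha'$ are minimal members of $\LL_u$ and $\LL_{u'}$ for some clause $u\land u'\to v$ of $\Gamma$.
\end{itemize}
A uniformly random $\lambda$ includes a given set of $k$ pairs with probability at most $d^{-k}$. Since $\emptyset\notin\LL_f$, it is bad with probability at most $\mu/d+s\mu^2/d^{K+1}$.

Suppose that some $\lambda$ is not bad, and let
\[M=\{v\mid\lambda\text{ includes a member of }\LL_v\}.\]
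Then $X_\lambda\subseteq M$ and $f\notin M$. Let $B\to v$ be a clause of $\Gamma$ with $B\subseteq M$. For each $u\in B$, choose a minimal member of $\LL_u$ that is included in $\lambda$. Their union is a restriction of $\lambda$, and it is short because $\lambda$ is not bad. By (S1) it belongs to $\LL_v$, so $v\in M$. Thus $M$ satisfies $\Gamma$, and $f\notin\cl_\Gamma(X_\lambda)$. This contradicts (\ref{eq:f}).

Hence every $\lambda$ is bad, and $s\ge(1-\mu/d)\,d^{K+1}/\mu^2$.
\end{proof}

\begin{corollary}\label{cor:quadratic}
For every $\eps>0$ and all sufficiently large $N$, there is a negative formula $\theta$ over at most $N^\eps$ atoms that has a q-Horn encoding of size at most $N$ and satisfies $\sR(\theta)\ge N^{2-\eps}$.
\end{corollary}
\begin{proof}
Fix $w\ge3$ with $12/(w+6)<\eps$. Take the largest $d$ with $6\ell d^{w+6}\le N$, and let $\theta=\theta_{w,d}$. Apply (\ref{eq:sizes}), Theorem~\ref{thm:torus} and Lemma~\ref{lem:negative}, noting that $2w/(w+6)=2-12/(w+6)$.
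\end{proof}

\subsubsection{From q-Horn and ren-Horn theories to Horn theories}

We next combine many copies of a negative formula. A q-Horn encoding of the combination can share one encoding among all copies, whereas a Horn encoding must pay for each copy separately.

Let $\theta$ be a negative formula over $X$ that is satisfiable but not valid. Thus $\emptyset$ is a model of $\theta$ and $X$ is not. Take disjoint copies $X^j=\{x^j\mid x\in X\}$ and fresh atoms $z_j$ for $j\in[m]$, and define
\[\theta^{(m)}=\bigwedge_{j=1}^m\Bigl(z_j\lor\Bigl(\theta(X^j)\land\bigwedge_{i<j}\ \bigwedge_{x\in X}\neg x^i\Bigr)\Bigr).\]
In words, $z_j$ is forced if block $j$ violates $\theta$ or an earlier block is nonempty. The formula is Horn expressible, because $\theta$ is a conjunction of clauses without positive literals.

\begin{proposition}\label{prop:share}
Let $\Sigma$ be an encoding of $\theta$ that has a QH-partition with $X\cap Q=\emptyset$. Then $\theta^{(m)}$ has a q-Horn encoding of size at most $\size\Sigma+9m|X|$. This encoding is ren-Horn if $\Sigma$ is Horn.
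\end{proposition}
\begin{proof}
Regard all atoms of $\Sigma$, including those of $X$, as hidden, and take further hidden atoms $e_1,\ldots,e_m$. Add to $\Sigma$ the clauses
\begin{align*}
&z_j\lor\neg x^j\lor x, &&\neg x^j\lor e_j &&(j\in[m],\ x\in X),\\
&\neg e_j\lor e_{j+1}, &&\neg e_j\lor z_{j+1} &&(1\le j<m).
\end{align*}
After the atoms $z_j$ are renamed, the added clauses are Horn and avoid $Q$. This gives the claims about the fragment, and the size bound is immediate.

Consider a model of the new theory in which $z_j$ is false. Then $e_i$ is false for all $i<j$, so the earlier blocks are empty. Also, $x^j$ implies $x$ for every $x\in X$. The values on $X$ satisfy the negative formula $\theta$, and hence $\theta(X^j)$ holds.

Conversely, take a model of $\theta^{(m)}$. If all $z_j$ are true, make all $e_j$ true and choose any model of $\Sigma$. Otherwise let $j$ be the largest index with $z_j$ false. Give each $x\in X$ the value of $x^j$, extend this to a model of $\Sigma$, and make $e_i$ true iff $i\ge j$. The blocks before $j$ are empty, and $z_i$ is true for $i>j$. So all added clauses hold.
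\end{proof}

The converse direction follows the idea of the direct sum theorem for monotone circuits \cite{GF}. The point is that its argument needs only a chain of interpretations, which the order of the blocks provides.

\begin{proposition}\label{prop:sum}
$\sH(\theta^{(m)})\ge m\cdot\sH(\theta)$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be a Horn encoding of $\theta^{(m)}$. For $Y\subseteq X^1\cup\cdots\cup X^m$, the least model of $\theta^{(m)}$ containing $Y$ is
\begin{equation}\label{eq:least}
Y\cup\{z_j\mid Y\cap X^j\text{ violates }\theta(X^j),\text{ or }Y\text{ meets }X^i\text{ for some }i<j\}.
\end{equation}
Therefore $\Gamma\land Y$ is satisfiable, and (\ref{eq:least}) is the visible part of $\cl_\Gamma(Y)$.

For $0\le j\le m$, put $Y_j=X^{j+1}\cup\cdots\cup X^m$ and $C_j=\cl_\Gamma(Y_j)$. Then $C_m\subseteq\cdots\subseteq C_0$, so the sets $W_j=C_{j-1}\setminus C_j$, $j\in[m]$, are disjoint. By (\ref{eq:least}), $W_j$ contains $X^j$ and $z_j$.

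To form $\Gamma_j$, take the definite clauses of $\Gamma$ with head in $W_j$ and body inside $C_{j-1}$, and delete their body atoms that lie in $C_j$. All atoms of $\Gamma_j$ are in $W_j$. For $Z\subseteq X^j$ we have
\[\cl_\Gamma(Y_j\cup Z)=C_j\cup\cl_{\Gamma_j}(Z).\]
The inclusion from right to left is clear. For the other inclusion, the right side contains $Y_j\cup Z$ and lies inside $C_{j-1}$. If it contains the body of a definite clause of $\Gamma$, then the head is in $C_{j-1}$. So the head is either in $C_j$ or obtained by a clause of $\Gamma_j$.

By (\ref{eq:least}), it follows that $\cl_{\Gamma_j}(Z)\cap X^j=Z$, and that $z_j\in\cl_{\Gamma_j}(Z)$ iff $Z$ violates $\theta(X^j)$. Setting $z_j$ to false in $\Gamma_j$ therefore gives a Horn encoding of $\theta(X^j)$. Hence $\size{\Gamma_j}\ge\sH(\theta)$. Each clause of $\Gamma$ contributes to at most one $\Gamma_j$, and so $\size\Gamma\ge m\cdot\sH(\theta)$.
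\end{proof}

\begin{theorem}\label{thm:cubic}
Let $0<\eps<1$, and let $N$ be sufficiently large.
\begin{enumerate}[(i)]
\item For every integer $n$ with $N^\eps\le n\le N$, there is a Horn expressible formula $\varphi$ over at most $n$ atoms that has a q-Horn encoding of size at most $N$ and satisfies $\sH(\varphi)\ge nN^{2-\eps}$.
\item There is a Horn expressible formula $\varphi$ that has a ren-Horn encoding of size at most $N$ and satisfies $\sH(\varphi)\ge N^{2-\eps}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $w\ge3$ with $16/(w+6)<\eps$. In both parts, $\varphi=\theta_{w,d}^{(m)}$ for suitable $d$ and $m$. The formula $\theta_{w,d}$ is satisfiable and not valid, as the sets $X^\chi$ and $X_\lambda$ show.

(i) Take the largest $d$ with $6\ell d^{w+6}\le N/2$, so that $d=\Theta(N^{1/(w+6)})$. Put $m=\lfloor n/(18\ell d^4)\rfloor$. Since $d^4=o(N^\eps)$, we have $m=\Theta(n/d^4)$. The formula $\varphi$ has $m(\ell d^4+1)\le n$ atoms. By (\ref{eq:sizes}) and Proposition~\ref{prop:share}, it has a q-Horn encoding of size at most $N/2+n/2\le N$. Proposition~\ref{prop:sum} and Theorem~\ref{thm:torus} give
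\[\sH(\varphi)=\Omega\left(\frac{n\,d^{2w-4}}{(\log d)^{4w-2}}\right)
=\Omega\left(\frac{n\,N^{2-16/(w+6)}}{(\log N)^{4w-2}}\right).\]
This exceeds $nN^{2-\eps}$ for large $N$.

(ii) By Proposition~\ref{prop:path} and (\ref{eq:sizes}), $\theta_{w,d}$ has a Horn encoding of size $O(d^{2w+8})$. Choose $d=\Theta(N^{1/(2w+8)})$ so that this size is at most $N/2$, and put $m=\lfloor N/(18\ell d^4)\rfloor$. Proposition~\ref{prop:share} gives a ren-Horn encoding of $\varphi$ of size at most $N$. As before, $\sH(\varphi)=\Omega(Nd^{2w-4}/(\log d)^{4w-2})$. Up to logarithmic factors this is $N^{2-6/(w+4)}$, and $6/(w+4)<\eps$.
\end{proof}

\subsubsection{Krom theories}

The remaining bound combines three known ideas: Nechiporuk's argument for rectifier networks, random circulant matrices as used by Grinchuk (see \cite{JS} for both), and the completion of the two sides of a bipartite graph to cliques, as in \cite{Jukna}.

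\begin{proposition}\label{prop:krom}
For every $k\ge1$ there is a Krom expressible formula $\varphi$ with $\sH(\varphi)=O(k2^k)$ and $\sK(\varphi)=\Omega(4^k/k^6)$.
\end{proposition}
\begin{proof}
Put $h=2k+2$ and $t=h^3$. We first find $S\subseteq\mathbb F_2^k$ with $|S|\ge2^{k-1}$ that includes no sumset $A+B$ with $|A|,|B|\ge t$. Such sets $A,B$ have $h$-element subsets $A',B'$ whose $h^2$ sums are distinct. To see this, choose $A'$ arbitrarily and $B'$ greedily; at each step fewer than $h^3$ elements are excluded. A uniformly random $S$ includes some such $A'+B'$ with probability at most $2^{2kh-h^2}<1/2$. It has at least $2^{k-1}$ elements with probability at least $1/2$. So a suitable $S$ exists.

Take atoms $x_i,y_j$ for $i,j\in\mathbb F_2^k$. Let $\varphi$ consist of the clauses $\neg x_i\lor\neg x_{i'}$ for $i\ne i'$, $\neg y_j\lor\neg y_{j'}$ for $j\ne j'$, and $\neg x_i\lor\neg y_j$ for $i+j\in S$. It has the following Horn encoding of size $O(k2^k)$, where $p\in[k]$, $a,a'\in\mathbb F_2$ and $s\in S$:
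\begin{gather*}
x_i\to u_{p,i_p},\qquad y_j\to v_{p,j_p},\qquad \neg u_{p,0}\lor\neg u_{p,1},\qquad\neg v_{p,0}\lor\neg v_{p,1},\\
u_{p,a}\land v_{p,a'}\to g_{p,a+a'},\qquad \neg g_{1,s_1}\lor\cdots\lor\neg g_{k,s_k}.
\end{gather*}

Now let $\Phi$ be a Krom encoding. Every singleton is a model of $\varphi$. So by Lemma~\ref{lem:krom}(ii), $x_i\reach\neg y_j$ iff $i+j\in S$. For a literal $l$, put $A(l)=\{i\mid x_i\reach l\}$ and $B(l)=\{j\mid l\reach\neg y_j\}$. Then $A(l)+B(l)\subseteq S$, so one of the two sets has fewer than $t$ elements. Moreover $B(\neg y_j)=\{j\}$, since $\varphi$ does not entail $y_j\lor\neg y_{j'}$ for $j'\ne j$.

For each pair with $i+j\in S$, choose a path from $x_i$ to $\neg y_j$, and let $l$ be its first literal with $|B(l)|<t$. For at most $2^kt$ pairs we have $l=x_i$. For any other pair, the predecessor $l'$ of $l$ has $|A(l')|<t$, and $(i,j)\in A(l')\times B(l)$. So each arc accounts for fewer than $t^2$ pairs. There are at most $\size\Phi$ arcs, and hence $2^{2k-1}\le2^kt+t^2\size\Phi$.
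\end{proof}

\begin{theorem}\label{thm:table}
Let $e$ be the entry of Table~\ref{tab:main} in row $\cal F$ and column $\cal G$. Then $c_{{\cal F},{\cal G}}(N)=O(N^e)$. For every $\eps>0$, $c_{{\cal F},{\cal G}}(N)\ge N^{e-\eps}$ for all sufficiently large $N$.
\end{theorem}
\begin{proof}
The upper bounds follow from the inclusions between the fragments and from Theorem~\ref{thm:upper}. A conjunction of $N$ atoms gives the lower bound for the entries $1$. Proposition~\ref{prop:krom} gives the entries $2$ in the Krom column. The other three entries follow from Corollary~\ref{cor:quadratic} and Theorem~\ref{thm:cubic}, with $n=N$ in part (i).
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Size after forgetting}

Liberatore \cite{Lib1,Lib2} studies the size of a formula that expresses forgetting, and the complexity of deciding whether a given size can be achieved. Marquis \cite{Marquis} and Fargier and Marquis \cite{FM} compare the existential closures of propositional fragments up to polynomial factors. That scale does not distinguish the entries of Table~\ref{tab:main}. We are not aware of earlier work on the optimal exponents.

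\subsection{Monotone circuits}

A Horn encoding of a negative formula is essentially a monotone circuit, possibly with cycles, for its negation. Separating triangles from bipartite graphs on $k$ vertices requires monotone circuits of size $\Omega(k^3/\log^4k)$ \cite{AB}; see \cite{CO} for triangle detection by circuits with cycles. Applied to Example~\ref{ex:bip}, this approach gives the exponent $3/2$. It is the strongest bound for the two bold entries that we know how to read off from earlier work.

The method of Theorem~\ref{thm:torus} is not new. It lifts a width lower bound for Tseitin's parity formulas \cite{BW} to a monotone size lower bound, in the manner of \cite{GGKS,dRV}, and Lemma~\ref{lem:extend} is a standard local consistency argument. The new ingredient is the choice of a formula for which the lifted bound is nearly the square of the q-Horn size, while the number of visible atoms stays negligible. The second property leaves room for the $N^{1-\eps}$ blocks that produce the cubic bound.

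\subsection{Unit propagation}

An encoding $\Gamma$ of $\varphi$ is \emph{unit refutation complete} (URC) if, for every set $U$ of visible literals such that $\varphi\land U$ is unsatisfiable, unit propagation on $\Gamma\land U$ reaches a conflict. It is \emph{propagation complete} (PC) if, in addition, unit propagation derives a conflict or the literal $l$ whenever $l$ is visible and $\varphi\land U\models l$. Here $\Gamma$ may be any theory. Ku\v{c}era and Savick\'y \cite{KS} impose these conditions on all atoms of $\Gamma$, with $\Gamma$ in place of $\varphi$. We call such encodings \emph{strongly} URC and \emph{strongly} PC. They construct strongly URC encodings of q-Horn theories of size $O(\size\Sigma+|Q|^3)$ \cite[Theorem~3.8]{KS}.

We use the usual dual rail simulation of unit propagation \cite{BKNW,KS}. First split the clauses of $\Gamma$ into clauses with at most three literals. This takes linear size and does not weaken unit propagation. The Horn theory $D(\Gamma)$ has a fresh atom $h_u$ for each literal $u$. It contains $\neg h_p\lor\neg h_{\neg p}$ for each atom $p$, and $\{h_{\neg v}\mid v\in c\setminus\{u\}\}\to h_u$ for each clause $c$ and each $u\in c$. Its size is $O(\size\Gamma)$. A model of $\Gamma$ gives a model of $D(\Gamma)$ by assigning to $h_u$ the value of $u$.

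\begin{proposition}\label{prop:dual}
Let $\varphi$ be satisfiable. If $\varphi$ is negative and $\Gamma$ is a URC encoding of it, or if $\varphi$ is Horn expressible and $\Gamma$ is a PC encoding of it, then $\sH(\varphi)=O(\size\Gamma)$.
\end{proposition}
\begin{proof}
Add to $D(\Gamma)$ the clauses $x\to h_x$ and $h_x\to x$ for each visible atom $x$ of $\Gamma$. Every model of $\varphi$ extends to a model of this theory. Conversely, let $M$ be a model of it with visible part $T$. Unit propagation on $\Gamma\land T$ derives only literals $u$ with $h_u\in M$, and it reaches no conflict. Hence $\varphi\land T$ is satisfiable, which settles the negative case. In the PC case, every visible atom entailed by $\varphi\land T$ is derived and so lies in $T$. Now apply Lemma~\ref{lem:horn}.
\end{proof}

\begin{corollary}
\begin{enumerate}[(i)]
\item Every q-Horn theory of size $N$ has a strongly URC encoding of size $O(N^2)$ and a PC encoding of size $O(N^3)$.
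\item For every $\eps>0$ and all sufficiently large $N$, some q-Horn theory of size at most $N$ has only URC encodings of size at least $N^{2-\eps}$, and some q-Horn theory of size at most $N$ has only PC encodings of size at least $N^{3-\eps}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) We may assume that $\Sigma$ is satisfiable and, after renaming, has a QH-partition. By (P2), $\Gamma=\Sigma\cup\Path(\Sigma)$ is an encoding of $\Sigma$. Let $U$ be a set of literals of $\Gamma$ that is closed under unit propagation and yields no conflict. Let $M$ consist of the atoms outside $Q$ that belong to $U$. Then $M$ satisfies the Horn theory $\Sigma_H\cup\Path(\Sigma)$, so $\Phi_M$ is satisfiable by (P1). The literals of $U$ over $Q$ are consistent and closed under the arcs of $\Phi_M$. By Lemma~\ref{lem:krom}(ii), they extend to a model of $\Phi_M$. Together with $M$, this gives a model of $\Gamma\land U$. Thus $\Gamma$ is strongly URC.

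For the PC encoding we follow \cite[Theorem~1]{BKNW}. For each visible literal $l$, add to $\Gamma$ a fresh copy of $D(\Gamma)$, with $l$ added to each clause $\neg h_p\lor\neg h_{\neg p}$. Add also the unit clause $h_{\neg l}$ and the clause $\neg u\lor h_u$ for each visible literal $u$. Every model of $\Gamma$ extends to this copy: make all its atoms true if $l$ holds, and give $h_u$ the value of $u$ otherwise. If $\Sigma\land U\models l$, then unit propagation refutes $\Gamma\land U\land\neg l$. The copy simulates this refutation and derives $l$. There are at most $2N$ copies, each of size $O(N^2)$.

(ii) A URC or PC encoding of $\Sigma$ is also an encoding of the same kind of $\Forget(\Sigma,V)$. Apply Proposition~\ref{prop:dual} to the formulas of Corollary~\ref{cor:quadratic} and Theorem~\ref{thm:cubic}(i), with $\eps/2$ in place of $\eps$ and with $n=N$.
\end{proof}

The lower bounds also hold for strongly URC and strongly PC encodings, since these are special cases. The cubic upper bound is proved only for propagation on visible atoms.

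\section{Concluding Remarks}\label{sec:conclusion}

Horn, ren-Horn and q-Horn theories cannot be told apart by the complexity of the six reasoning problems in \cite{Wang}. They do differ in how compactly they store a result of forgetting, even when that result is Horn expressible. Each step in the chain has exponent $2$, and the two steps together have exponent $3$.

Our lower bounds for these steps lose a factor $N^\eps$, and we do not know whether the loss can be made polylogarithmic. The constructions also use nearly as many atoms in $Q$ as the size allows. It remains open how the worst-case cost depends on $|Q|$ when $Q$ is much smaller.

\end{document}
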